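# Sublinear flux bounds for steady plane Boussinesq and Navier–Stokes flows controlled by the total pressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider steady flows in a simply connected plane channel with Lipschitz no-slip walls. The channel lies between two parallel lines which carry its inlet and outlet. There the tangential velocity vanishes and the total pressure is a bounded control with oscillation $\delta$. The energy inequality bounds the flux by $C\delta/\nu$, where $\nu$ is the viscosity. We prove that every weak solution of the Navier–Stokes system has flux at most $C\delta^{4/5}\nu^{-3/5}$, and at most $C\delta^{8/13}\nu^{-3/13}$ if the control is constant on each end. In the second case the dissipation coefficient is at least $c\,\mathrm{Re}^{-3/8}$, which exceeds the order $\mathrm{Re}^{-1/2}$ of a Prandtl layer. For the Boussinesq system at fixed Prandtl number, with zero temperature on the ends, a wall buoyancy flux of size $q$ adds $Cq^{4/9}\nu^{-1/3}$ to both flux bounds. No smallness, symmetry or streamline pattern is assumed. The exponents are not claimed to be sharp.

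## 1. Introduction

Boundary conditions on the total (dynamical, Bernoulli) pressure of a viscous fluid were developed in [2, 3].

In [1] Kim and Alekseev posed the problem of optimizing the boundary flux of a Boussinesq flow. Their controls are the total pressure and the heat flux, both subject to pointwise bounds. They studied the existence of optimal controls and necessary conditions. This leaves a basic question: how large a flux can such controls produce?

In [4] the steady problem with Bernoulli pressure conditions in a finite pipe was solved for data of any size, and in [5] it was studied in a pipe with a sieve. As far as I know, the best upper bound for the flux in a fixed channel has been the one given by the energy inequality. That bound does not see inertia. It is attained by Stokes flow and corresponds to a dissipation coefficient of order $\mathrm{Re}^{-1}$.

In [6] the dissipation of channel flow was bounded from above, which is the opposite direction to ours. In [7] steady Prandtl layers, whose dissipation has order $\mathrm{Re}^{-1/2}$, were justified for particular solutions with other inflow and outflow conditions.

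In this paper the energy bound is improved by a power of the Reynolds number, for all steady plane solutions.

Let $\Omega\subset\{x\in\mathbb R^2:|x_1|<L\}$ be a bounded, simply connected Lipschitz domain with boundary $\Gamma=\Gamma_1\cup\Gamma_2$. Here $\Gamma_1=\Gamma_-\cup\Gamma_+$, where $\Gamma_\pm$ is a nonempty open segment of the line $x_1=\pm L$. The set $\Gamma_2=\Gamma\setminus\Gamma_1$ consists of two arcs, the walls. The state equation is the steady form of the system of [1]:

$$
\begin{cases}
-\nu\Delta z+(z\cdot\nabla)z+\beta g\,w=-\nabla\pi,\quad \operatorname{div}z=0 &\text{in }\Omega,\\
-k\Delta w+z\cdot\nabla w=0&\text{in }\Omega,\\
z_2=0,\quad \pi+\frac12|z|^2=v_1,\quad w=0&\text{on }\Gamma_1,\\
z=0,\quad -k\,\partial_nw=v_2&\text{on }\Gamma_2 .
\end{cases}\tag{1.1}
$$

The numbers $\nu,k,\beta$ are positive, $g\ne0$ is a constant vector, and $v_1\in L^\infty(\Gamma_1)$, $v_2\in L^\infty(\Gamma_2)$ are the controls. If $v_2=0$, then $w=0$ and (1.1) is the Navier–Stokes system. Put

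$$\delta=\operatorname{ess\,sup}v_1-\operatorname{ess\,inf}v_1,\qquad q=\beta|g|\,\|v_2\|_\infty,\qquad \kappa=k/\nu .$$

The flow part of the cost in [1] is a weighted flux $\int_{\Gamma_1}r_1z_n$ with $r_1\in L^2$, so we estimate $z_n=z\cdot n$ in $L^2(\Gamma_1)$. The energy method gives $C(\delta/\nu+(q/\nu)^{1/2})$. We prove that every weak solution satisfies

$$\|z_n\|_{L^2(\Gamma_1)}\le C\big(\delta^{4/5}\nu^{-3/5}+q^{4/9}\nu^{-1/3}\big)\tag{1.2}$$

(Theorem 1). If $v_1$ is constant on each of $\Gamma_-$ and $\Gamma_+$, which we call the case of *constant heads*, then

$$\|z_n\|_{L^2(\Gamma_1)}\le C\big(\delta^{8/13}\nu^{-3/13}+q^{4/9}\nu^{-1/3}\big)\tag{1.3}$$

(Theorem 2). The constants depend only on $\Omega$ and $\kappa$.

For constant heads and $v_2=0$, it follows that every steady flow with unit flux dissipates at least $c\nu^{3/8}$ (Corollary 5.1). So this problem has no family of solutions with Prandtl's dissipation rate $O(\nu^{1/2})$, even in a straight channel. Time-dependent and three-dimensional flows are not treated.

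The proof uses a wall layer defined by the values of the stream function. A Rellich identity forces this layer to dissipate a definite amount of energy (Section 4). For constant heads, it cannot dissipate much more than the head multiplied by the flux that it carries (Section 5). Both steps rest on estimates for diffusion across streamlines (Section 3).

Several ideas come from earlier work. The maximum principle for the total pressure was used in [8]. It was combined with Bernoulli's law and level set arguments in [9, 10], in proofs by compactness. The constancy of vorticity in eddies is the Prandtl–Batchelor principle [11]. Energy estimates localized between streamlines are familiar for cellular flows [12, 13]. We prove the quantitative forms that we need.

## 2. Preliminaries

Integrals and norms are over $\Omega$ unless otherwise indicated. The letters $C,c$ denote positive constants depending only on $\Omega$ and $\kappa$. We write $\nabla^\perp=(\partial_2,-\partial_1)$. Subtract a constant from $\pi$ so that $\operatorname{ess\,inf}v_1=0$, and put

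$$u=\frac z\nu,\quad \Phi=\frac{\pi+|z|^2/2}{\nu^2},\quad \vartheta=\frac{\beta|g|w}{\nu^2},\quad b=-\frac g{|g|},\quad P=\frac\delta{\nu^2},\quad R=\frac q{\nu^3}.$$

The scaled controls $v=v_1/\nu^2$ and $\tilde v=-\beta|g|v_2/\nu^3$ satisfy $0\le v\le P$ and $|\tilde v|\le R$. Let

$$\mathcal H=\{\phi\in H^1(\Omega)^2:\ \phi|_{\Gamma_2}=0,\ \phi_2|_{\Gamma_1}=0\},\qquad \mathcal W=\{\xi\in H^1(\Omega):\ \xi|_{\Gamma_1}=0\}.$$

A solenoidal $u\in\mathcal H$ has the form $u=\nabla^\perp\psi$ with $\psi\in H^2(\Omega)$. We normalize $\psi$ to equal $0$ on one wall and $Q\ge0$ on the other. Thus $Q$ is the absolute value of the flux of $u$. Put

$$\omega=\nabla^\perp\cdot u=\Delta\psi,\qquad E=\|\omega\|_2^2,\qquad V=\|u_n\|_{L^2(\Gamma_1)} .$$

Since $u_2\in H^1_0$, we have $\int\det\nabla u=0$, and so $\|\nabla u\|_2^2=E$. Since $\partial_n\psi=0$ on all of $\Gamma$,

$$\int\nabla\psi\cdot\nabla\xi=-\int\omega\xi\qquad(\xi\in H^1(\Omega)).\tag{2.1}$$

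**Definition 1.** A weak solution is a triple $(u,\Phi,\vartheta)\in\mathcal H\times L^2\times\mathcal W$ with $\operatorname{div}u=0$ such that

$$\int\omega\,\nabla^\perp\!\cdot\phi-\int(\omega\nabla\psi+\vartheta b)\cdot\phi=\int\Phi\operatorname{div}\phi-\int_{\Gamma_1}v\phi_n\qquad(\phi\in\mathcal H),\tag{2.2}$$

$$\kappa\int\nabla\vartheta\cdot\nabla\xi+\int\xi\,u\cdot\nabla\vartheta=\int_{\Gamma_2}\tilde v\xi\qquad(\xi\in\mathcal W).\tag{2.3}$$

The divergence maps $\mathcal H$ onto $L^2$, so this is equivalent to the formulation with solenoidal test fields. Weak solutions are smooth in $\Omega$. With $\mathcal L_\lambda=u\cdot\nabla-\lambda\Delta$ and $\mathcal L=\mathcal L_1$, they satisfy

$$\nabla\Phi=\omega\nabla\psi+\nabla^\perp\omega+\vartheta b,\tag{2.4}$$

$$\mathcal L\Phi=-\omega^2-\operatorname{div}(\vartheta b)+\vartheta b\cdot u,\qquad \mathcal L\omega=\nabla^\perp\!\cdot(\vartheta b),\qquad \mathcal L_\kappa\vartheta=0.\tag{2.5}$$

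We shall use the following standard estimate [14]. If $D\subset\Omega$ is a Lipschitz domain, $F\in L^\infty(D)^2$ and $F_0\in L^2(D)$, then $\mathcal Lh=\operatorname{div}F+F_0$ has a unique solution $h\in H_0^1(D)$. It is continuous on $\overline D$, and

$$\|h\|_\infty\le C(\|F\|_\infty+\|F_0\|_2).\tag{2.6}$$

The constant is independent of $D$ and of $u$, because the solenoidal drift disappears when one tests with truncations of $h$.

**Lemma 2.1.** Every weak solution satisfies

$$\|\vartheta\|_\infty+\|\nabla\vartheta\|_2+\Big|\int\vartheta b\cdot u\Big|\le CR,\qquad cV^2\le E\le C(PV+R).$$

For constant heads, $E\le PQ+CR$.

*Proof.* The convective term in (2.3) vanishes when $\xi$ is a Lipschitz function of $\vartheta$ that vanishes at $0$. This gives the bound for $\nabla\vartheta$ and, by Stampacchia's truncation argument, the bound for $\|\vartheta\|_\infty$. The choice $\xi=\max(-1,\min(\vartheta/\varepsilon,1))$ gives

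$$\varepsilon^{-1}\int_{\{|\vartheta|<\varepsilon\}}|\nabla\vartheta|^2\le CR .$$

Now take $\xi=(b\cdot x)\min(|\vartheta|/\varepsilon,1)$. The diffusion and boundary terms are at most $CR$ in absolute value. After integration by parts, the convective term tends to $-\int\vartheta b\cdot u$ as $\varepsilon\to0$.

Finally, $\phi=u$ in (2.2) gives $E=\int\vartheta b\cdot u-\int_{\Gamma_1}vu_n$, and $cV^2\le E$ is the trace inequality. □

These a priori bounds give the existence of weak solutions for all data by the usual Leray–Schauder argument.

**Lemma 2.2.** Let $\alpha=\pi/(2L)$ and $X=(\sin\alpha x_1\cosh\alpha x_2,\ \cos\alpha x_1\sinh\alpha x_2)$. Then $\operatorname{div}X\ge0$ in $\Omega$, $X_2=0$ on $\Gamma_1$, and

$$\int\omega\,X\cdot\nabla\psi\le-\tfrac12V^2 .\tag{2.7}$$

*Proof.* We have $\operatorname{div}X=2\alpha\cos\alpha x_1\cosh\alpha x_2$, and $X_n\ge1$ on $\Gamma_1$. Since $X_1+iX_2$ is holomorphic,

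$$\omega X\cdot\nabla\psi=\operatorname{div}\big((X\cdot\nabla\psi)\nabla\psi-\tfrac12|\nabla\psi|^2X\big).$$

Integrate, using $\partial_n\psi=0$ on $\Gamma$ and $\nabla\psi=0$ on $\Gamma_2$. □

In all the remaining lemmas we assume that

$$P\le V^{13/8},\qquad R\le V^{9/4},\qquad V\ge V_0,\tag{2.8}$$

where $V_0=V_0(\Omega,\kappa)$ is sufficiently large. Then $E\le CV^{21/8}$.

A quantity is *polynomially bounded* if it is at most $CV^m$ with an absolute exponent $m$. It is *negligible* if it is at most $C_NV^{-N}$ for every $N$. Let

$$\Omega^*=\{x\in\Omega:\operatorname{dist}(x,\Gamma_2)>V^{-3}\}.$$

**Lemma 2.3.**

(i) At each point of $\Gamma_1$, $\vartheta$ tends to $0$ and all limit values of $\Phi$ lie in $[0,P]$.

(ii) The norms $\|\Phi\|_{L^\infty(\Omega^*)}$ and $\|\omega\|_{L^4(\Omega^*)}$ are polynomially bounded. So is $|\omega(x)|$ when $\operatorname{dist}(x,\Gamma)>V^{-3}$.

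(iii) $|u|\le V^{11/8}$ in $\Omega^*$.

(iv) For constant heads, $\Phi$ and $\omega$ are polynomially bounded in $W^{1,4}(\Omega^*)\cap L^\infty(\Omega^*)$, and $\Phi$ takes the value $v$ continuously on $\Gamma_1$.

*Proof.* Let $G=\omega\nabla\psi+\vartheta b$. The norms $\|G\|_{8/5}$ and $\|u\|_8$ are polynomially bounded, and by (2.2) so is $\|\Phi\|_2$. Equation (2.4) reads

$$(\partial_1+i\partial_2)(\Phi+i\omega)=G_1+iG_2 .$$

Take a disc of radius $V^{-3}$ centred in $\Omega^*$. If it meets $\Gamma_\pm$, let $\Phi_0+i\omega_0$ be the Cauchy integral, in the half-plane containing $\Omega$, whose real part is the Poisson integral of $v1_{\Gamma_\pm}$. Then $0\le\Phi_0\le P$, and $\|\omega_0\|_8\le CP$ by the theorem of M. Riesz. Reflect $\Phi-\Phi_0$ and $G_2$ oddly across the line, and $\omega-\omega_0$ and $G_1$ evenly. By (2.2), the reflected functions satisfy the displayed equation in the whole disc. If the disc lies in $\Omega$, put $\Phi_0=\omega_0=0$.

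Interior estimates for the Cauchy–Riemann operator bound $\Phi-\Phi_0$ and $\omega-\omega_0$ in $W^{1,8/5}\subset L^8$ on a smaller disc. Then $G\in L^4$ there, and a second application bounds them in $W^{1,4}\subset C^{1/2}$. All the bounds are polynomial, and $\Phi-\Phi_0$ vanishes on the line. This gives (ii) by covering. Using smaller discs when necessary, it also gives (i) for $\Phi$. The assertion for $\vartheta$ is boundary continuity for a scalar elliptic equation with drift in $L^8$.

For constant heads, $\Phi_0+i\omega_0$ is smooth up to the open segment, with gradient at most $CP/\operatorname{dist}(x,\Gamma_2)$. This gives (iv).

Reflecting $u_1$ evenly and $u_2$ oddly, we obtain in the same way a local bound $V^m$ for $u$ in $C^{1/2}$, with $m\geq2$. Averaging over a disc of radius $V^{-2m}$ gives

$$|u|\le1+CV^{4m/p}\|u\|_p\le 1+C_pV^{4m/p+21/16}\quad\text{in }\Omega^*.$$

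A large fixed $p$ gives (iii). □

## 3. Diffusion across streamlines

A *loop* is a smooth Jordan curve in $\Omega$ on which $\psi$ is constant and $\nabla\psi\ne0$. We repeatedly use the following consequence of Sard's theorem. Suppose that $\psi=a$ on the boundary of an open set $A\subset\Omega$, and that $\psi>\sigma>a$ on a compact connected set $K\subset A$, where $\sigma$ is a regular value. Then a loop at level $\sigma$, lying in $A$, surrounds $K$. It is the outer boundary of the component of $\{\psi>\sigma\}$ containing $K$. The same holds with the inequalities reversed.

Let $U$ be the union of the interiors of all loops. Its components are called *eddies*.

**Lemma 3.1.** Let $O$ be the union of the interiors of a family of loops. Then $\psi$ equals a constant $c_j$ on the boundary of each component $O_j$ of $O$, and

$$\psi_O:=\sum_j(\psi-c_j)1_{O_j}\in W_0^{1,4}(\Omega),\qquad\nabla\psi_O=1_O\nabla\psi .$$

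Moreover, let $\Psi=\psi-\psi_U$. Every component of $\{\Psi>a\}$ or $\{\Psi<a\}$ in $\overline\Omega$ meets $\Gamma$.

*Proof.* The interiors of two loops are nested or disjoint. Hence each compact connected subset of $O$ lies inside one loop of the family, and $O_j$ is an increasing union of interiors $D_i$. For $x\in\partial O_j$ we have $\operatorname{dist}(x,\partial D_i)\to0$. So $\psi(x)=\lim\psi|_{\partial D_i}$ is independent of $x$. Each term of the series therefore belongs to $W^{1,4}_0$, and the series converges in that space.

Suppose that a component $A$ of $\{\Psi>a\}$ misses $\Gamma$. Since $\Psi$ is constant on the closure of each eddy, $\partial A$ misses $U$, and $A$ contains a point $x\notin U$. Thus $\psi=a$ on $\partial A$ and $\psi(x)>a$. Then a loop surrounds $x$, a contradiction. The other case is the same. □

For $s>0$ we define a wall layer $\mathcal N_s$ and a streamline coordinate $\tau$.

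If $Q\le8s$, let $\mathcal N_s=\overline\Omega$ and $\tau=\Psi$.

If $Q>8s$, let $\mathcal N^0$ and $\mathcal N^1$ be the components of $\{\Psi<4s\}$ and $\{\Psi>Q-4s\}$ containing the respective walls. Put $\mathcal N_s=\mathcal N^0\cup\mathcal N^1$ and

$$\tau=\Psi\ \text{ on }\mathcal N^0,\qquad \tau=\Psi-Q+8s\ \text{ on }\mathcal N^1,\qquad\tau=4s\ \text{ elsewhere}.$$

In both cases each eddy lies either in $\mathcal N_s$ or outside it. The function $\tau\in W^{1,4}(\Omega)$ is locally Lipschitz in $\Omega$, and

$$\nabla\tau=1_{\mathcal N_s\setminus U}\nabla\psi,\qquad u\cdot\nabla\tau=0 .$$

Its values on the walls are $0$ and $Q'=\min(Q,8s)$. Put

$$d=\operatorname{dist}(\tau,\{0,Q'\}),\qquad e=e(s)=\int_{\mathcal N_s}\omega^2 .$$

Then $\{d<4s\}\subset\mathcal N_s$. By Morrey's inequality, $\tau$ and $\psi_U$ have $C^{1/2}$ seminorms at most $CE^{1/2}$. Consequently,

$$d(x)\ge1\Rightarrow\operatorname{dist}(x,\Gamma_2)>V^{-3},\qquad|\psi_U(x)|\ge1\Rightarrow\operatorname{dist}(x,\Gamma)>V^{-3}.\tag{3.1}$$

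We call $s$ *admissible* if $s\ge S:=V^{5/8}$ and $e(s)\le V^{13/8}s$. In that case

$$e^{1/2}\le V^{-1/8}s^2.\tag{3.2}$$

**Lemma 3.2.**

(i) $\int_{\{\tau\in J\}}|\nabla\tau|^2\le C|J|e^{1/2}$ for every bounded interval $J$.

(ii) If $\varphi$ is Lipschitz and $\varphi(4s)=0$, then $\varphi(\tau)\nabla\psi=\nabla\big(\int_0^\tau\varphi+\varphi(\tau)\psi_U\big)$.

(iii) For $a\neq4s$, every component of $\{\tau>a\}$ or $\{\tau<a\}$ in $\overline\Omega$ meets $\Gamma$.

*Proof.* For (i), use (2.1) with $\xi=\int_{4s}^\tau1_J$, which vanishes outside $\mathcal N_s$. For (ii), differentiate and note that $\psi_U\nabla\tau=0$ almost everywhere.

In (iii), by Lemma 3.1 and symmetry we may assume that $Q>8s$ and $a<4s$. Then $\{\tau<a\}$ is a union of components of $\{\Psi<a\}$. A component of $\{\tau>a\}$ missing $\Gamma$ would have a boundary point in $\mathcal N^0$, so it would meet $\{\Psi>a\}$. As $\{\Psi>a\}\subset\{\tau>a\}$, it would contain a whole component of $\{\Psi>a\}$. This contradicts Lemma 3.1. □

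Below, $\lambda\in\{1,\kappa\}$, and each function $h$ is of class $C^1\cap H^2_{\rm loc}$ in the open set where it is considered.

**Lemma 3.3.** Let $D$ be $\Omega$ or the interior of a loop, let $\gamma$ be a piecewise smooth crosscut of $D$, and let $t>0$. Let $f$ be locally Lipschitz in $D$, with $0\le f\le1$ and $u\cdot\nabla f=0$, and let $h$ be defined near the support of $f$ in $D$. Assume that $\{f>0,\ h>t/4\}$ is relatively compact in $D$, and that $h\notin(t/2,t)$ on $\gamma\cap\{f>0\}$. Then

$$I:=\Big|\int_{\gamma\cap\{h\ge t\}}f^2\,d\psi\Big|\le C\int_{\{t/2<h<t\}}\Big(\frac{f^2|\nabla h|^2}{t^2}+\frac{f|\nabla f||\nabla h|}t+\frac{f^2|\mathcal L_\lambda h|}t\Big).\tag{3.3}$$

If also $\mathcal L_\lambda h\le0$ and $h\le M$ on the support of $f$, where $M\ge t$, then

$$I\le C(M/t)^2\int_D|\nabla f|^2 .\tag{3.4}$$

*Proof.* Fix a smooth $B$ with $B=0$ on $(-\infty,1/2]$ and $B=1$ on $[1,\infty)$. Let $D'$ be one side of $\gamma$. The divergence theorem for $f^2B(h/t)u$ gives

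$$I=\Big|\int\xi\,u\cdot\nabla h\Big|,\qquad \xi=1_{D'}f^2B'(h/t)/t .$$

The function $\xi$ vanishes on $\gamma$, so it is Lipschitz with compact support. Substituting $u\cdot\nabla h=\lambda\Delta h+\mathcal L_\lambda h$ and integrating by parts gives (3.3).

In the second case, test with $f^2W$, where $W=(h-t/4)_+$. The drift term vanishes, and

$$\int f^2|\nabla W|^2+\int f^2W|\mathcal L_\lambda h|\le CM^2\int|\nabla f|^2 .$$

Since $W\ge t/4$ in the domain of integration in (3.3), this gives (3.4). □

For $D=\Omega$ we choose $f$ and $\gamma$ as follows. Suppose that $h>t$ on a path in $\Omega$ along which $\tau$ has oscillation at least $a>0$. In the interior of the range of $\tau$ on this path, choose a closed interval $J$ of length $a/4$ which misses $4s$. Let $f$ be a cutoff function of $\tau$, supported in $J$, equal to $1$ on its middle half, with slope at most $C/a$.

Take a subpath joining values on opposite sides of $J$. By Lemma 3.2(iii), both its ends can be continued to $\Gamma$ within $\{\tau\notin J\}$. Making the curve polygonal and erasing self-intersections gives a crosscut $\gamma$, on which $h>t$ wherever $f>0$. Lemma 3.2(i),(ii) gives

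$$I\ge a/8,\qquad\|\nabla f\|_2^2\le Ce^{1/2}/a.\tag{3.5}$$

**Lemma 3.4.** Let $s$ be admissible and let $T\subset\mathbb R\setminus\{0,Q'\}$ be open. Suppose that $h$ is polynomially bounded above and $\mathcal L_\lambda h\le0$ in $\Omega\cap\{\tau\in T\}$. Suppose also that $\limsup h\le0$ at the points of $\Gamma_1\cap\{\tau\in T\}$. Then $h_+$ is negligible where $\operatorname{dist}(\tau,\mathbb R\setminus T)\ge s/8$.

*Proof.* Let $h(x)=2t>0$ and $[\tau(x)-a,\tau(x)+a]\subset T$. The component of $\{h>t,\ |\tau-\tau(x)|<a\}$ containing $x$ is relatively compact in $\Omega$. By the maximum principle, its boundary has a point where $|\tau-\tau(x)|=a$. So the component contains a path on which $\tau$ has oscillation at least $a/2$. From (3.4) and (3.5),

$$h(x)\le\frac{Ce^{1/4}}a\sup_{\{|\tau-\tau(x)|\le a\}}h .$$

For $a=s/(9n)$ the factor is at most $CnV^{-1/16}$, by (3.2). Iterate $n$ times, with $n$ fixed and arbitrarily large. □

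**Lemma 3.5.** Let $s$ be admissible. Let $\ell\subset\mathcal N_s$ be a loop and $\ell'$ a loop inside it, with levels differing by at least $s/8$. If $\mathcal L_\lambda h=0$ and $|h|$ is polynomially bounded inside $\ell$, then the oscillation of $h$ inside $\ell'$ is negligible.

*Proof.* Insert $n+1$ nested loops between $\ell$ and $\ell'$, with consecutive levels differing by at least $a=s/(9n)$. Let $D\supset D_1$ be the interiors of two consecutive ones. They lie in $\mathcal N_s$.

Subtract a constant so that $h$ has minimum $0$ and maximum $2t$ on $\overline{D_1}$. We may assume that $t>0$. By the maximum principle there are two paths from $\partial D_1$ to $\partial D$, running through the annulus, with $h>t$ on the first and $h<t/4$ on the second. Together with an arc of $\partial D_1$ they form a crosscut of $D$.

Let $f$ be a cutoff function of $\psi$ in $D$, chosen as above for an interval $J$ of length $a/2$ strictly between the two levels. Only the first path contributes to $I$, so $I\ge a/4$. Apply (2.1) to the primitive of $1_J$, evaluated at $\psi$, normalized to vanish on $\partial D$ and extended by zero. This gives $\int_D|\nabla f|^2\le Ce^{1/2}/a$. By (3.4),

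$$\operatorname{osc}_{D_1}h\le CnV^{-1/16}\operatorname{osc}_Dh .$$

Iterate as before. □

## 4. The flux for arbitrary bounded controls

We first estimate the contribution of the eddies to (2.7).

**Lemma 4.1.** Let $s$ be admissible. Let $\eta$ be a Lipschitz function of $\tau$ with $0\le\eta\le1$, vanishing outside $\mathcal N_s$. Then

$$\int_U\eta\,\omega X\cdot\nabla\psi\ge-Cs^{1/2}e^{3/4}-1 .$$

*Proof.* Let $O$ be the union of the interiors of those loops in $\mathcal N_s$ on which $|\psi_U|>s$. Every point of $\mathcal N_s$ with $|\psi_U|>s$ belongs to $O$. The continuous function $\xi=\psi_{U\cap\mathcal N_s}-\psi_O$ is constant on each component of $O$, so $|\xi|\le s$. By (2.1),

$$\int_{(U\cap\mathcal N_s)\setminus O}|\nabla\psi|^2=-\int\omega\xi\le Cse^{1/2}.$$

Hence $U\setminus O$ contributes at most $Cs^{1/2}e^{3/4}$ in absolute value.

Let $\ell$ be one of the loops defining $O$. It is surrounded by a loop $\ell_1$ with $s/2<|\psi_U|<2s/3$, which is in turn surrounded by a loop $\ell_0$ with $s/4<|\psi_U|<s/3$. Inside $\ell_0$ both $\vartheta$ and $\omega$ are polynomially bounded, by (3.1) and Lemmas 2.1 and 2.3.

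By Lemma 3.5, $\vartheta$ differs negligibly from a constant inside $\ell_1$. By (2.5) and (2.6), $\omega$ then differs negligibly from a solution of $\mathcal Lh=0$ inside $\ell_1$. A second use of Lemma 3.5 shows that the oscillation of $\omega$ inside $\ell$ is negligible, uniformly in $\ell$.

For almost every $\sigma$, the set $O\cap\{\psi=\sigma\}$ is a union of loops. Let $\ell'$ be one of them, with interior $D$. It lies inside some $\ell$ as above. On $\ell'$ we have $\nabla\psi=\pm|\nabla\psi|n$, and the mean $\bar\omega$ of $\omega=\Delta\psi$ over $D$ has the same sign $\pm$. Therefore

$$\int_{\ell'}\omega\,\frac{X\cdot\nabla\psi}{|\nabla\psi|}\ge|\bar\omega|\int_D\operatorname{div}X-CV^{-3}|\ell'|\ge-CV^{-3}|\ell'| .$$

The function $\eta$ is constant on $\ell'$. By the coarea formula, $O$ contributes at least $-CV^{-3}\|\nabla\psi\|_1\ge-1$. □

Let $\Theta\in H^1_0(\Omega)$ be the solution of

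$$\mathcal L\Theta=\omega^2\,1_{\{s/4<d<4s\}} .$$

For admissible $s$ it is nonnegative, continuous and polynomially bounded, by (2.6), (3.1) and Lemma 2.3. It represents the head lost by dissipation in the indicated set.

**Lemma 4.2.** Let $s$ be admissible. Then $|\vartheta|$ is negligible in $\{d\ge s/4\}$, and

$$\Phi+\Theta\le P+1\ \text{ in }\{d\ge s/2\},\qquad\Phi+\Theta\ge-1\ \text{ in }\{s/2\le d\le3s\}.\tag{4.1}$$

For $t>0$ and each component $A$ of $\{\Theta>t\}$,

$$\int_{\{\Theta<t\}}|\nabla\Theta|^2\le te,\qquad\operatorname{osc}_A\tau\le C\big(e/t+e^{1/2}t^{-1/3}\big).\tag{4.2}$$

*Proof.* The first assertion is Lemma 3.4 for $\pm\vartheta$.

Put $F=\vartheta b1_{\{d>s/4\}}$, and let $\Phi_1\in H^1_0$ solve $\mathcal L\Phi_1=-\operatorname{div}F+F\cdot u$. By (2.6), $|\Phi_1|\le1/2$. The function $h=\Phi+\Theta-\Phi_1$ is polynomially bounded in $\{d>s/4\}$. It satisfies $\mathcal Lh\le0$ there, with equality in $\{s/4<d<4s\}$. Its limit values on $\Gamma_1$ lie in $[0,P]$. Lemma 3.4 for $h-P$ and for $-h$ gives (4.1).

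Testing the equation for $\Theta$ with $\min(\Theta,t)$ gives the first inequality of (4.2). If $0<a<\operatorname{osc}_A\tau$, then (3.3) and (3.5) give

$$a\le Ce/t+C(e^{1/2}/a)^{1/2}(e/t)^{1/2},$$

which implies the second. □

**Lemma 4.3.** There is $c_0=c_0(\Omega,\kappa)\in(0,1)$ such that $e(S)\ge c_0V^{9/4}$.

*Proof.* Take $s=S$. We may assume that $e\le V^{9/4}$, so that $s$ is admissible. Put $f=\min\big((d-s)_+/s,1\big)$. By Lemma 3.2(i),

$$\|\nabla f\|_2^2\le Ce^{1/2}/s\le CV^{1/2}.$$

Use Lemma 4.1 in $U$. Outside $U$, use the Cauchy–Schwarz inequality and Lemma 3.2(i). This gives

$$\int(1-f)\,\omega X\cdot\nabla\psi\ge-Cs^{1/2}e^{3/4}-1.\tag{4.3}$$

Next take $\phi=fX\in\mathcal H$ in (2.2):

$$\int f\omega X\cdot\nabla\psi=\int\omega\nabla^\perp\!\cdot(fX)-\int f\vartheta b\cdot X+\int_{\Gamma_1}vfX_n-\int\Phi\operatorname{div}(fX).$$

The first two terms on the right are $O(E^{1/2}V^{1/4})=O(V^{25/16})$. Write $-\Phi=H+\Theta-(P+1)$. By (4.1), $H\ge0$ where $f>0$, and $0\le H\le P+2$ where $\nabla f\ne0$. Since $\operatorname{div}X\ge0$ and $(P+1)(1+\|\nabla f\|_1)\le CV^{15/8}$, we obtain

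$$\int f\omega X\cdot\nabla\psi\ge-CV^{15/8}-\int fX\cdot\nabla\Theta.\tag{4.4}$$

We claim that

$$\int fX\cdot\nabla\Theta\le C\big(es^{-1/2}+e^{7/6}s^{-1}\big).\tag{4.5}$$

This is trivial if $e=0$. Otherwise let $y_j=2^j/s$ and $t_j=ey_j$, and write

$$\Theta=\min(\Theta,t_0)+\sum_{j\ge0}\Theta_j,\qquad\Theta_j=\min\big((\Theta-t_j)_+,t_j\big).$$

By (4.2), the first term contributes at most $C(t_0e)^{1/2}=Ces^{-1/2}$. The embedding $H^1_0\subset L^4$, applied to $\min(\Theta,t)$, gives $|\{\Theta>t\}|\le C(e/t)^2$. Hence

$$\|\nabla\Theta_j\|_1\le Ce\min\big(y_j^{1/2},y_j^{-1/2}\big).$$

On each component $A$ of $\{\Theta>t_j\}$ we have $\int_AX\cdot\nabla\Theta_j=-\int_A\Theta_j\operatorname{div}X\le0$. For an upper bound we may therefore replace $f$ by $f-\inf_Af$ on $A$. By (4.2),

$$\int fX\cdot\nabla\Theta_j\le\frac{Ce}s\big(y_j^{-1}+e^{1/6}y_j^{-1/3}\big)\min\big(y_j^{1/2},y_j^{-1/2}\big).$$

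Summing over $j$ proves (4.5).

Write $e=yV^{9/4}$ with $y\le1$. From (2.7) and (4.3)–(4.5),

$$\tfrac12V^2\le C\big(y^{3/4}+y^{7/6}\big)V^2+CV^{31/16}.$$

For large $V$ this bounds $y$ from below. □

**Theorem 1.** Let $\Omega$ be as in Section 1. There is $C=C(\Omega,\kappa)$ such that (1.2) holds for all $\nu>0$, all bounded measurable controls $v_1,v_2$, and every weak solution of (1.1).

*Proof.* In scaled variables the claim is $V\le C(P^{4/5}+R^{4/9})$. If $V\le V_0$, it follows by combining this bound with $V\le C(P+R^{1/2})$ from Lemma 2.1.

Suppose that $V\ge V_0$, $P\le\varepsilon V^{5/4}$ and $R\le\varepsilon V^{9/4}$, where $\varepsilon\le1$. Then (2.8) holds, and Lemmas 4.3 and 2.1 give

$$c_0V^{9/4}\le e(S)\le E\le C\varepsilon V^{9/4}.$$

This is impossible for a small fixed $\varepsilon$. □

## 5. The flux for constant heads

We now show that little energy enters the wall layer from the rest of the flow.

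**Lemma 5.1.** Suppose that the heads are constant, $s$ is admissible and $Q>8s$. Then

$$e(s/4)\le\tfrac18e(s)+C\big((P+1)s+R+V^{17/8}\big).$$

*Proof.* Since $\mathcal N_{s/4}\subset\mathcal N_s$, we may assume that $e=e(s)>0$. Put

$$\mathcal S=\{\tau\in[s,2s]\cup[6s,7s]\},\qquad\mathcal M=\{\tau\in[s/2,3s]\cup[5s,15s/2]\}.$$

We use two cutoff functions of $\tau$, with values in $[0,1]$ and slopes at most $C/s$. The function $\eta$ equals $1$ for $\tau\le s$ and for $\tau\ge7s$, equals $0$ for $2s\le\tau\le6s$, and is linear in between. The function $\chi$ equals $1$ on $\mathcal S$ and vanishes outside $\mathcal M$. Then $\eta=1$ on $\mathcal N_{s/4}$, and

$$\|\nabla\eta\|_2^2+\|\nabla\chi\|_2^2\le Ce^{1/2}/s.\tag{5.1}$$

By Lemma 3.2(ii), for $\varphi=\eta$ and for $\varphi=\chi^2$,

$$\int_{\Gamma_-}\varphi u_1=\int_{\Gamma_+}\varphi u_1,\qquad\Big|\int_{\Gamma_+}\varphi u_1\Big|\le8s.\tag{5.2}$$

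In $\mathcal M$ both inequalities (4.1) hold, $|\vartheta|$ is negligible, and Lemma 2.3(iii),(iv) applies. Let $\xi\in H^1\cap L^\infty$ vanish outside $\mathcal M$. Multiply (2.4) by $\nabla\xi+\xi u$ and apply (2.1) to $\xi\omega$. This gives

$$\int\xi\omega^2+\int\nabla\Phi\cdot\nabla\xi+\int\xi u\cdot\nabla\Phi=\int\nabla^\perp\omega\cdot\nabla\xi+\int\vartheta b\cdot(\nabla\xi+\xi u).\tag{5.3}$$

The functions $\xi$ used below are polynomially bounded in $H^1$, so the last term is negligible. For these functions, and also for $\xi=\eta$, integration by parts gives

$$\Big|\int\nabla^\perp\omega\cdot\nabla\xi\Big|\le\int_{\Gamma_1}|\omega||\partial_2\xi|.\tag{5.4}$$

Note that $|\partial_2\tau|\le|u_1|$ on $\Gamma_1$.

*Step 1: the vorticity on $\Gamma_1$.* Put $Z=s^{-1}\int_{\Gamma_1}\chi|\omega||u_1|$ and $M=V^{11/8}$. Multiply (2.4) by $\nabla^\perp(\chi^2\omega)$ and integrate. The left side vanishes because $\Phi$ is constant on each $\Gamma_\pm$. Thus

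$$\int\nabla\omega\cdot\nabla(\chi^2\omega)=-\int(\omega\nabla\psi+\vartheta b)\cdot\nabla^\perp(\chi^2\omega).$$

Since $|u|+|\nabla\chi|\le CM$ in $\mathcal M$, Young's inequality gives $\|\chi\omega\|_{H^1}\le C(Me^{1/2}+1)$. By the trace inequality,

$$\|\chi\omega\|_{L^2(\Gamma_1)}^2\le C\|\chi\omega\|_2\|\chi\omega\|_{H^1}\le C(Me+1).$$

As $V^2M/s^2\le V^{17/8}$, for every $\varepsilon_1>0$ we have

$$Z\le CVs^{-1}(Me+1)^{1/2}\le\varepsilon_1e+C_{\varepsilon_1}V^{17/8}.\tag{5.5}$$

*Step 2: moderate values of the head.* Let $t=1+\Lambda e/s$, where $\Lambda=\Lambda(\Omega,\kappa)\ge1$ is fixed in Step 3. Put

$$W=(\Phi+2t)_+,\qquad\mu=P+1+2t,\qquad Y=\|\chi\nabla W\|_2 .$$

Then $W\le\mu$ in $\mathcal M$. Take $\xi=\chi^2W$ in (5.3). The convective term is $\frac12\int_{\Gamma_1}\chi^2W^2u_n$. The two constant values of $W$ on $\Gamma_\pm$ differ by $P$, so this term is $O(\mu Ps)$ by (5.2). The right side of (5.4) is at most $C\mu Z$. Hence

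$$Y^2\le C\mu^2e^{1/2}/s+C\mu(Ps+Z+1).$$

By (5.1), Young's inequality and (3.2),

$$Y\|\nabla\eta\|_2\le C\big(\mu e^{1/2}/s+Ps+Z+1\big)\le C\big((P+1)s+Z+\Lambda V^{-1/8}e\big).\tag{5.6}$$

*Step 3: low values of the head.* Consider the components $A$ of $\{x\in\Omega:\Phi<-t\}$ that meet $\mathcal S$. In $\mathcal M$, the inequality $\Phi<-t$ implies $\Theta>\Lambda e/s$. By (4.2) and $e\le s^4$, the oscillation of $\tau$ on a component of $\{\Theta>\Lambda e/s\}$ is at most $Cs\Lambda^{-1/3}$. Fix $\Lambda$ so that this is at most $s/4$.

A path in $A$ starting in $\mathcal S$ therefore cannot leave $\mathcal M$. So $A\subset\mathcal M$ and $\operatorname{osc}_A\eta\le1/4$. The union of these components is relatively compact in $\Omega$, since $\Phi\ge0$ on $\Gamma_1$. Put

$$\rho=\min\big((-\Phi-t)_+/t,\,1\big),\qquad\eta_A=\inf_A\eta,\qquad\xi_1=\sum_A\rho\,(\eta_A-\eta)1_A .$$

The function $\xi_1$ is Lipschitz with compact support. The corrected cutoff $\xi=\eta+\xi_1$ is nonnegative, and it is at least $3/4$ on $\mathcal N_{s/4}$. Its gradient is

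$$\nabla\xi=(1-\rho)\nabla\eta+\sum_A1_A(\eta_A-\eta)\nabla\rho .$$

Here $\nabla\Phi\cdot\nabla\rho\le0$ and $\eta_A-\eta\le0$. Moreover, $1-\rho$ vanishes where $\Phi\le-2t$. Consequently,

$$\int\nabla\Phi\cdot\nabla\xi\ge-Y\|\nabla\eta\|_2.\tag{5.7}$$

*Step 4: the energy balance.* Take the solenoidal field $\phi=\eta u\in\mathcal H$ in (2.2):

$$\int\eta\omega^2+\int\omega\nabla\psi\cdot\nabla\eta=\int\eta\vartheta b\cdot u-\int_{\Gamma_1}v\eta u_n .$$

The last term is at most $8Ps$ in absolute value, by (5.2). The buoyancy term is at most $CR+1$, by Lemma 2.1 and because $|\vartheta|$ is negligible where $\eta<1$. Substituting (2.4) and using (5.4), we get

$$\int\eta\omega^2+\int\nabla\Phi\cdot\nabla\eta\le C(Ps+R+Z+1).$$

Add (5.3) with $\xi_1$ in place of $\xi$. Its vorticity term on the right vanishes because $\xi_1$ has compact support. Its convective term also vanishes. Indeed, on each $A$ the integrand is $\operatorname{div}\big((\eta_A-\eta)K(\Phi)u\big)$, where $K'(\Phi)=\rho$ and $K(-t)=0$.

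Now (5.6) and (5.7) give

$$\tfrac34e(s/4)\le C\big((P+1)s+R+Z+V^{-1/8}e\big).$$

Use (5.5) with $\varepsilon_1$ small, and take $V_0$ large. □

**Theorem 2.** Let $\Omega$ be as in Section 1. There is $C=C(\Omega,\kappa)$ such that (1.3) holds for all $\nu>0$ and every weak solution of (1.1), whenever $v_1$ is constant on each of $\Gamma_\pm$ and $v_2\in L^\infty(\Gamma_2)$.

*Proof.* The claim is $V\le C(P^{8/13}+R^{4/9})$. As in Theorem 1, it suffices to exclude

$$P\le\varepsilon V^{13/8},\qquad R\le\varepsilon V^{9/4},\qquad V\ge\max(V_0,\varepsilon^{-8})$$

for one small fixed $\varepsilon$. Assume these inequalities, so that (2.8) holds. Put

$$s_j=4^jS,\qquad y_j=\frac{e(s_j)}{V^{13/8}s_j}.$$

If $Q\le8S$, let $n=0$. Otherwise let $n$ be the largest integer with $8s_n<Q$. In both cases $Q\le32s_n$, and $E\le PQ+CR$ gives $y_n\le C_1\varepsilon$.

If $1\le j\le n$ and $y_j\le1$, then $s_j$ is admissible. After enlarging $C_1$, Lemma 5.1 gives

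$$y_{j-1}\le\tfrac12y_j+C_1\varepsilon .$$

The constant $C_1$ is independent of $\varepsilon$. Choose $\varepsilon$ with $2C_1\varepsilon<c_0$. By downward induction $y_0\le2C_1\varepsilon$. Thus $e(S)<c_0V^{9/4}$, which contradicts Lemma 4.3. □

**Corollary 5.1.** (The resistance law.) Let $v_2=0$. Consider any weak solution of (1.1) with flux $\mathcal Q=|\int_{\Gamma_+}z_1|>0$, and put $\mathrm{Re}=\mathcal Q/\nu$. With $c=c(\Omega)>0$,

$$\delta\ge c\,\mathrm{Re}^{-3/4}\mathcal Q^2 .$$

For constant heads,

$$\delta\ge c\,\mathrm{Re}^{-3/8}\mathcal Q^2,\qquad\nu\int|\nabla z|^2=\delta\mathcal Q\ge c\,\mathrm{Re}^{-3/8}\mathcal Q^3 .$$

In particular, no family of solutions with constant heads and fixed flux $\mathcal Q>0$ has dissipation $O(\nu^{1/2})$ as $\nu\to0$.

*Proof.* Here $w=0$, so we may take $\kappa=1$. Use $\mathcal Q\le C\|z_n\|_{L^2(\Gamma_1)}$ in Theorems 1 and 2. For constant heads the energy identity is $E=PQ$. □

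**Remark.** In the channel $(-L,L)\times(-1,1)$, the Poiseuille flow $z=(a(1-x_2^2),0)$, $a>0$, has flux $4a/3$. It solves (1.1) for a control with oscillation $4\nu aL+a^2/2$. So for $v_2=0$ and $\nu^2\le\delta$, the supremum of the flux over controls with oscillation at most $\delta$ lies between $c\,\delta^{1/2}$ and $C\delta^{4/5}\nu^{-3/5}$. The lower value is Torricelli's law. I do not know whether it is also an upper bound, even for constant heads.
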